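\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tent}{t_{\mathrm{ent}}}
\newcommand{\tunif}{t_{\mathrm{unif}}}

\begin{document}
\title{Shuffling Inglenook Puzzles by Random Shunting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an inglenook puzzle, $w$ wagons are rearranged in a fan of $s$ sidings, using a headshunt that holds $h$ wagons. How quickly does a driver who shunts at random shuffle the wagons? For a fixed number $s\geq 3$ of sidings, each of length comparable to $w$, we find the relaxation time of this random walk up to a constant factor. The answer is an explicit function of $w$, $h$ and the number $\sigma\geq 1$ of spaces left free elsewhere when the longest track is empty. It has order $w+w^2/h^2$ when $\sigma$ is comparable to $w$, and can reach order $w^s$ when $\sigma=1$. When $h\leq w^{1/3}$ or $\sigma\leq w^{1/2}$, we also find the total variation mixing time to within a factor $O(\log w)$.
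\end{abstract}

\section{Introduction}

This paper is about scrambling an inglenook puzzle. The proofs use finite Markov chains and a little representation theory of the symmetric group. Neither is needed for the informal account of the results that comes first. After that we discuss earlier work and outline the remaining sections.

\subsection{A non-technical summary}

An inglenook is a small railway yard in which several dead-end sidings meet a single track, the headshunt. To make a move, the engine pushes its wagons into a siding, couples to whatever stands there, and pulls part of the resulting train back out. In the classic puzzle there are eight wagons, the sidings hold $3$, $3$ and $5$, and the headshunt holds $3$.

Blackburn~\cite{Blackburn} determined which inglenook puzzles can always be solved. Imagine emptying the longest track, and count the spaces that remain free on all the other tracks. We call this number the \emph{slack}, $\sigma$. Suppose there are at least two wagons, at least three sidings, and some siding as long as the headshunt. Then Blackburn's theorem says that every arrangement can be reached from every other exactly when $\sigma\geq1$. The classic puzzle has $\sigma=1$.

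Now hand the controls to a driver who picks a siding at random, couples up, and uncouples at a random legal place. If $\sigma\geq 1$ the wagons will eventually be well shuffled. How fast does this happen? Our main measure is the \emph{relaxation time}: the number of steps in which the most persistent trace of the starting position fades by a constant factor.

Take $w$ wagons, three sidings of length comparable to $w$, and a headshunt of length $h\leq w$. We show that, up to a constant factor, the relaxation time is
\begin{equation}
\label{eqn:three}
\frac{(\sigma+h)\,w^2}{\sigma^2}+\frac{w^2}{h^2}\log\Bigl(2+\frac{w}{\sigma+h}\Bigr).
\end{equation}
Theorem~\ref{thm:main} also gives the formula for more sidings. Here are some consequences of~\eqref{eqn:three}.
\begin{itemize}
\item When the slack is comparable to $w$, the time has order $w+w^2/h^2$. So lengthening the headshunt helps until it holds about $\sqrt w$ wagons, and then stops helping.
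\item Multiply all the classic track lengths by $n$. With $8n$ wagons the time has order $n$. With $9n-1$ wagons, the most that Blackburn's theorem allows, it has order $n^3$.
\item Among yards with $\sigma=1$, a long headshunt is harmful. The best length has order $(\log w)^{1/3}$.
\end{itemize}

Both terms in~\eqref{eqn:three} come from the wagon at the far end of the longest track. The second is the time taken to get that track nearly empty, and the first is the time spent waiting for the driver to uncouple in exactly the right place. The main work is to show that no feature of the order of the wagons, however many of them it involves, fades more slowly.

We also ask when the whole arrangement becomes close to uniformly random. If $h\leq w^{1/3}$ or $\sigma\leq w^{1/2}$, this takes $O(\log w)$ relaxation times (Theorem~\ref{thm:mix}). For example, when $h=1$ the driver is performing a simple card shuffle: lift the top card of one of three piles, and put it on a random pile. If the piles may be of any height, this shuffle has relaxation time of order $w^2$ and mixes the deck in $O(w^2\log w)$ steps.

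\subsection{Related literature}

Besides his solvability criterion, Blackburn~\cite{Blackburn} showed that the worst puzzles need order $w^2$ moves. Simonis and Quesada~\cite{SimonisQuesada} compare computational models of the puzzle. Han, Stiffler, Bekris and Yu~\cite{Han} and Szegedy and Yu~\cite{SzegedyYu} bound the number of moves needed to rearrange items in stacks of equal depth. All of this work concerns deliberate rearrangement, and we know of no earlier study of random shunting in an inglenook.

Random scrambling has been analysed for the fifteen puzzle by Morris and Raymer~\cite{MorrisRaymer}. The result closest in form to ours is due to Cancrini, Caputo and Martinelli~\cite{CCM}: reversing random segments of length at most $L$ in a cycle of $n$ cards has relaxation time of order $n+n^3/L^3$. Those reversals can act anywhere in the deck, whereas shunting acts only at the points. Moving top cards between infinite piles generates Houghton's groups, whose random walks are studied by Saloff-Coste and Zheng~\cite{SZ}.

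The standard approach to a new shuffle is to compare it with random transpositions~\cite{DSC,DS}. Since a typical transposition costs order $w/h$ moves, this loses a factor of $w$ in the three-pile shuffle above. We avoid the loss by making one sequence of moves serve many disjoint transpositions at once. The pairings we use are those of the swap-or-not shuffle of Hoang, Morris and Rogaway~\cite{HMR}.

Section~\ref{sec:mix} borrows two further ideas. Following one card while conditioning on the paths of others is the method of~\cite{HMR}. Passing from most of the deck to all of it by means of disjoint subgroups (Lemma~\ref{lem:lift}) comes, to the best of our knowledge, from recent work on the Thorp shuffle~\cite{Thorp}. We prove the versions that we need. The separation between notions of mixing in Corollary~\ref{cor:three} resembles that found for lamplighter walks by Peres and Revelle~\cite{PeresRevelle}.

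\subsection{Structure of the paper}

Section~\ref{sec:statement} defines the walk, states the main result (Theorem~\ref{thm:main}), and deduces it from the special case in which every siding can hold all the wagons (Lemma~\ref{lem:open}). That case is proved in Section~\ref{sec:open}. Section~\ref{sec:mix} treats mixing times.

\section{Problem statement and a simpler yard}
\label{sec:statement}

There are $w$ distinguishable wagons and $s+1$ \emph{tracks}. Track~$0$ is the headshunt, of length $m_0=h$. For $1\leq i\leq s$, Track~$i$ is Siding~$i$, of length $m_i$. We picture each track as a pile with its top at the points. A \emph{position} distributes the wagons into these ordered piles, with at most $m_i$ on Track~$i$. Let $V$ be the set of positions and $\pi$ the uniform distribution on $V$.

\begin{definition}
When the engine enters Siding~$r$ and couples up, the wagons of the headshunt and of that siding form one train. Two positions lie on the same \emph{$r$-line} if they give the same train and agree in all other sidings. A \emph{move} joins two positions on a common line. A step of the \emph{shunting walk} chooses $r\in\{1,\ldots,s\}$ uniformly, and then goes to a uniformly chosen position on the current $r$-line (possibly the same position).
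\end{definition}

These moves are the edges of the inglenook graph of~\cite{Blackburn}. Let $P_r$ be the orthogonal projection that averages a function over each $r$-line. The transition matrix $P=\frac1s\sum_rP_r$ is symmetric and positive semidefinite. The \emph{relaxation time} is $\trel=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $P$.

\begin{definition}
Let $F=\sum_{i=0}^sm_i-w$ be the number of free spaces, and put $\sigma_i=F-m_i$. The \emph{slack} is $\sigma=\min_{0\leq i\leq s}\sigma_i$.
\end{definition}

Blackburn~\cite[Theorem~1 and its proof]{Blackburn} shows that the inglenook graph is connected when $s\geq3$ and $\sigma\geq1$. A track longer than $w$ may be shortened to $w$ without changing the walk. We fix $s\geq 3$ and $0<\alpha\leq1$, and assume that
\begin{equation}
\label{eqn:assume}
w\geq2,\qquad \alpha w\leq m_1,\ldots,m_s\leq w,\qquad 1\leq h\leq w,\qquad \sigma\geq1.
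\end{equation}
Note that $\sigma\leq sw$. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ when $A\lesssim B\lesssim A$. All constants depend only on $s$ and $\alpha$. There are finitely many layouts for each $w$, so in proofs we take $w$ to be large.

\begin{theorem}
\label{thm:main}
Let $G_3(z)=\log(2+z)$, and let $G_s(z)=z^{s-3}$ for $s\geq4$. For fixed $s\geq3$ and $\alpha$, every layout satisfying~\eqref{eqn:assume} has $\trel\asymp T$, where
\[
T=(\sigma+h)\Bigl(\frac{w}{\sigma}\Bigr)^{s-1}+\frac{w^2}{h^2}\,G_s\Bigl(\frac{w}{\sigma+h}\Bigr).
\]
\end{theorem}

In particular $T\gtrsim w+w^2/h^2$.

The \emph{shape} of a position is the vector $x=(x_0,\ldots,x_s)$ counting the wagons on each track. Let $X$ be the set of shapes, so $|X|\lesssim hw^{s-1}$. A shape has $w$ occupied \emph{slots}, each specified by its track and either its height (from the bottom) or its depth (from the top). Write $\E_x$ and $\Var_x$ for the mean and variance over the $w!$ positions of shape $x$. Given $f:V\to\mathbb R$, define
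\[
e(x)=\E_x\sum_{r=1}^s(f-P_rf)^2,\qquad e(Y)=\sum_{x\in Y}e(x),
\]
with $e(x)=0$ for $x\notin X$. Then $\langle f,(I-P)f\rangle_\pi=e(X)/(s|X|)$. So $\trel$ is the supremum of $s|X|\Var f/e(X)$ over non-constant $f$.

We call a layout an \emph{open yard} if $m_1=\cdots=m_s=w$. Its sidings can never overflow.

\begin{lemma}
\label{lem:open}
In an open yard with $1\leq h\leq w$, every $f:V\to\mathbb R$ satisfies $|X|\Var f\lesssim (w+w^2/h^2)\,e(X)$.
\end{lemma}

We postpone the proof to Section~\ref{sec:open}. Both that proof and the deduction of Theorem~\ref{thm:main} use the following tools.

A \emph{plan} $\gamma$ is a sequence of shapes $x^0,\ldots,x^L$, each obtained from the last by a move. It takes a position $p$ of shape $x^0$ through positions $p_0,\ldots,p_L$, and each map $p\mapsto p_t$ is given by a bijection between slots. Put $f_t(p)=f(p_t)$. Since $P_rf$ is constant on $r$-lines, in the root mean square norm we have
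\begin{equation}
\label{eqn:plan}
\|f_t-f_{t+1}\|\leq\sqrt{e(x^t)}+\sqrt{e(x^{t+1})},\qquad \|f_0-f_L\|\leq2\wt(\gamma),
\end{equation}
where $\wt(\gamma)=\sum_t\sqrt{e(x^t)}$ is the \emph{weight} of the plan.

\begin{lemma}
\label{lem:shapes}
If $Y\subseteq X$ and $|Y|\gtrsim hw^{s-1}$, then
\[
|X|\Var f\lesssim\sum_{x\in Y}\Var_xf+(w/h)^2e(X).
\]
\end{lemma}

\begin{proof}
Let $\phi(x)$ be either $\E_xf$ or $\sqrt{\Var_xf}$. By~\eqref{eqn:plan}, $\phi$ changes by at most $2\wt(\gamma)$ along a plan $\gamma$. Write $\bu_i$ for the unit vectors. Suppose that $x$ and $x+d(\bu_j-\bu_i)$ are shapes, with $1\leq d\leq\lceil h/2\rceil$. If $i$ or $j$ is $0$, they are one move apart. Otherwise they are two moves apart, through $x+d(\bu_0-\bu_i)$ if $x_0+d\leq h$, and through $x+d(\bu_j-\bu_0)$ if not.

Fix a difference $v$ of two shapes. Write it as a sum of $O(w/h)$ vectors $d(\bu_j-\bu_i)$ as above, each with $v_i<0<v_j$. If $x$ and $x+v$ are shapes then so are the intermediate vectors, which lie coordinatewise between them. Applying Cauchy--Schwarz and summing over all such $x$ gives $\sum_x(\phi(x)-\phi(x+v))^2\lesssim(w/h)^2e(X)$. There are $O(hw^{s-1})$ choices of $v$, so
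\[
\sum_{x,y\in X}(\phi(x)-\phi(y))^2\lesssim|Y|(w/h)^2e(X).
\]
The first choice of $\phi$ now bounds the variance of $\E_xf$. The second choice, with $y$ restricted to $Y$, bounds $\sum_{x\in X}\Var_xf$. Together these give the lemma.
\end{proof}

Permutations of the slots of a shape act orthogonally on functions of the positions of that shape. For a set $A$ of slots, let $E_A$ be the projection that averages over $\Sym(A)$.

\begin{lemma}
\label{lem:glue}
Suppose that $A,A_1,\ldots,A_m$ cover the slots of a shape $x$, where $m=O(1)$ and $|A\cap A_j|\gtrsim w$ for all $j$. Then
\[
\Var_xf\lesssim\|f-E_Af\|^2+\sum_j\|f-E_{A_j}f\|^2.
\]
\end{lemma}

\begin{proof}
We have $\|f-\tau f\|\leq2\|f-E_Bf\|$ for $\tau\in\Sym(B)$. So it suffices to write every permutation as a product of $O(1)$ elements of the groups $\Sym(A)$ and $\Sym(A_j)$. A permutation is a product of two involutions, and hence of $O(1)$ permutations that each move at most $\min_j|A\cap A_j|$ slots. Take one of these, with support $Z$. For $j=1,\ldots,m$ in turn, use an element of $\Sym(A_j)$ to send the part of the current image of $Z$ that lies in $A_j$ into $A\cap A_j$. At the end the image of $Z$ lies in $A$. We have therefore conjugated our permutation into $\Sym(A)$ by a product of $m$ permitted elements.
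\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $f$ and put $\eta^2=Te(X)/|X|$. We must show that $\Var f\lesssim\eta^2$. The idea is to find small open yards inside our layout, and to link them together.

\medskip\noindent\emph{Freezing wagons.}
Let $a=(a_0,\ldots,a_s)$ be an integer vector with $0\leq a_j<m_j$, whose \emph{size} $n(a)=w-\sum_ja_j$ is positive. Call the bottom $a_j$ slots of each Track~$j$ \emph{frozen}, and let $X(a)=\{x\in X:x\geq a\}$. A \emph{filling} $\omega$ assigns distinct wagons to the frozen slots. The positions with shape in $X(a)$ and filling $\omega$ form a smaller inglenook, with $n(a)$ wagons and track lengths $m_j-a_j$. Let $g_a(\omega)$ be the mean of $f$ on this inglenook, and put
\[
\varepsilon_a^2=\frac1{|X(a)|}\sum_{x\in X(a)}\E_x(f-g_a)^2.
\]

We call $a$ a \emph{frame} if its size $n$ is at most $\alpha w$ and $a_j\leq(m_j-n)^+$ for all $j$, where $z^+=\max\{z,0\}$. The smaller inglenook is then an open yard with headshunt length $h_n=\min\{h,n\}$, and $|X(a)|\asymp h_nn^{s-1}$. Each of its lines is contained in a line of the original layout. On the smaller line, the sum of squared deviations of $f$ from its own mean is at most the sum of $(f-P_rf)^2$. So Lemma~\ref{lem:open}, averaged over fillings, shows that a frame of size $n$ satisfies
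\begin{equation}
\label{eqn:frame}
\varepsilon_a^2\lesssim R(n)\,e(X(a)),\qquad\text{where } R(n)=\frac{n+n^2/h_n^2}{h_nn^{s-1}}.
\end{equation}

Let $N$ be the largest power of $2$ with $4sN\leq\alpha w$. We need two facts.
\begin{enumerate}
\item[(a)] If $n\leq N$, $0\leq z\leq(m_i-n)^+$ and $z+\sigma_i\geq sn$, there is a frame of size $n$ with $a_i=z$. Indeed, the other coordinates must sum to $w-n-z\geq0$, and $\sum_{j\neq i}(m_j-n)^+\geq w+\sigma_i-sn\geq w-z$.
\item[(b)] Two frames of the same even size $n$, at distance $O(n)$, can be \emph{joined} by a sequence of $O(1)$ frames with sizes in $[n/2,n]$. Consecutive terms are comparable coordinatewise, and all terms lie coordinatewise between the two ends. To do this, alternately raise coordinates that are too small, by a total of at most $n/2$, and lower coordinates that are too large by the same total.
\end{enumerate}
Using (a) with $i=1$ and $z=sN$, fix a frame $a^*$ of size $N$. It follows that $|X|\asymp|X(a^*)|\asymp hw^{s-1}$.

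\medskip\noindent\emph{A chain to the bottom of each track.}
For each Track~$i$ we construct a chain $a^0,a^1,\ldots,a^k=a^*$ such that
\begin{equation}
\label{eqn:chain}
a^0_i=0,\qquad a^t_i\lesssim n(a^t)\ \text{ for all }t,\qquad\sum_t\varepsilon_{a^t}\lesssim\eta,
\end{equation}
and such that consecutive terms $a,a'$ are comparable coordinatewise and have $|X(a)|\asymp|X(a')|$.

If $\sigma_i\geq sN$, take a frame of size $N$ with $a_i=0$ and join it to $a^*$.

Now suppose that $\sigma_i<sN$. Since $F>m_1\geq4sN$, we have $m_i\geq3sN$. Let $n_0$ be the largest power of $2$ with $sn_0\leq\sigma_i$, except that $n_0=2$ if $\sigma_i<2s$. For each power $n$ of $2$ in $[n_0,N]$, use (a) to choose a frame $a^{(n)}$ of size $n$ with $i$th coordinate $sn$. Any frame of size $n$ satisfies
\[
\sum_{j\neq i}(m_j-a_j)=\sigma_i+a_i+n.
\]
So when $n\geq n_0$, all frames of size $n$ with $a_i=O(n)$ are within distance $O(n)$ of each other. For $n<N$, raising the $i$th coordinate of $a^{(2n)}$ by $n$ gives such a frame, and we join $a^{(n)}$ to it. This links $a^{(n_0)}$ to $a^{(N)}$, which we join to $a^*$.

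It remains to start the chain. If $\sigma_i\geq2s$, then (a) gives a frame $a^0$ of size $n_0$ with $a^0_i=0$, and we join it to $a^{(n_0)}$. If $\sigma_i<2s$, let $a^0$ be $a^{(2)}$ with its $i$th coordinate replaced by $0$. This need not be a frame. However, its inglenook has $2s+2$ wagons, still has $F$ free spaces, and has no track longer than before. It is therefore connected and of bounded size, so $\varepsilon_{a^0}^2\lesssim e(X(a^0))\asymp R(2)e(X(a^0))$.

We check the last part of~\eqref{eqn:chain}. For the frames $a$ between $a^{(n)}$ and $a^{(2n)}$, all $x\in X(a)$ have $sn\leq x_i\leq(2s+2)n$. Hence each shape lies in $O(1)$ of the sets $X(a^t)$. By~\eqref{eqn:frame} and Cauchy--Schwarz, in all cases
\[
\Bigl(\sum_t\varepsilon_{a^t}\Bigr)^2\lesssim e(X)\sum_nR(n),
\]
where $n$ runs over powers of $2$ with $\sigma\lesssim n\leq N$. The terms with $n\leq h$ are at most $2n^{1-s}$, and sum to $O(\sigma^{1-s})$. The other terms equal $h^{-1}n^{2-s}+h^{-3}n^{3-s}$ and have $n\gtrsim\sigma+h$, so their sum is
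\[
O\Bigl(h^{-1}\sigma^{2-s}+h^{-3}w^{3-s}G_s\bigl(w/(\sigma+h)\bigr)\Bigr).
\]
Thus $|X|\sum_nR(n)\lesssim T$, which proves~\eqref{eqn:chain}.

\medskip\noindent\emph{Replacing frozen wagons.}
Fix a large constant integer $q$. Let $J$ consist of the slots of Track~$i$ whose heights lie in one residue class modulo $q$. For $a$ in the chain for Track~$i$, let $J_a$ be the set of frozen slots in $J$. By~\eqref{eqn:chain}, we can choose $q$ so that $|J_a|\leq n(a)$ throughout, and $2|J_{a^*}|\leq N$.

Choose a uniform filling $\omega$ for $a$. Obtain $\omega'$ by replacing the wagons in $J_a$ with uniformly chosen distinct wagons that $\omega$ does not use. Then $\omega'$ is also uniform. Put
\[
\Delta_a^2=\E\bigl(g_a(\omega)-g_a(\omega')\bigr)^2.
\]
Let $a\leq a'$ be consecutive terms of the chain, in either order. On positions with shape in $X(a')$, the function $g_{a'}-g_a$ is a conditional mean of $f-g_a$. Since $|X(a)|\asymp|X(a')|$, we get $\|g_{a'}-g_a\|\lesssim\varepsilon_a$. Moreover, the random pair of fillings for $a'$ restricts to the random pair for $a$. Hence $|\Delta_a-\Delta_{a'}|\leq2\|g_{a'}-g_a\|\lesssim\varepsilon_a$. As $J_{a^0}$ is empty, $\Delta_{a^0}=0$, and so $\Delta_{a^*}\lesssim\eta$.

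Regard $g=g_{a^*}$ as a function on the positions of a shape $x\in X(a^*)$. Let $A$ be the set of $N$ unfrozen slots, so $g=E_Ag$, and put $B=A\cup J_{a^*}$. Fill the slots outside $B$ at random, and extend to fillings $\omega$ and $\omega''$ independently. Since $|B|\geq3|J_{a^*}|$, we may choose a third extension $\omega'$ uniformly among those whose wagons in $J_{a^*}$ avoid both $\omega$ and $\omega''$. By symmetry, each of $(\omega,\omega')$ and $(\omega'',\omega')$ is distributed as the pair defining $\Delta_{a^*}$. So
\[
2\|g-E_Bg\|^2=\E\bigl(g(\omega)-g(\omega'')\bigr)^2\leq4\Delta_{a^*}^2\lesssim\eta^2.
\]
As the track and residue class vary, the sets $B$ cover all slots. Lemma~\ref{lem:glue} gives $\Var_xg\lesssim\eta^2$. Since also $\varepsilon_{a^*}\lesssim\eta$, we find that $\sum_{x\in X(a^*)}\Var_xf\lesssim|X|\eta^2$. Lemma~\ref{lem:shapes} with $Y=X(a^*)$ completes the proof.
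\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let Track~$i$ be a longest track. When it holds $t$ wagons, the other $s$ tracks share $\sigma+t$ free spaces. Counting the ways to share them gives
\begin{equation}
\label{eqn:height}
\pi(x_i=t)\lesssim\frac{\min\{h,\sigma+t\}\,(\sigma+t)^{s-2}}{hw^{s-1}}.
\end{equation}
(If $i=0$, use $h\geq\alpha w\gtrsim\sigma+t$.) This bound is $O(1/w)$, so there is a constant $c_0>0$ with $\pi(x_i\geq c_0w)\geq\frac12$.

Let $\xi$ be a function on the set of wagons with mean $0$ and variance $1$. Given a function $\phi$ with $\phi(0)=0$, let $f$ be $\phi(x_i)$ times the value of $\xi$ on the bottom wagon of Track~$i$, with $f=0$ if that track is empty. Then $\Var f=\E\phi(x_i)^2$. A move preserves the bottom wagon unless the track is empty before or after it. So, for one step from $x$ to $x'$ of the stationary walk,
\[
\langle f,(I-P)f\rangle_\pi=\tfrac12\E\bigl(\phi(x_i)-\phi(x'_i)\bigr)^2.
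\]

First take $\phi(t)=1$ for all $t>0$. The last expression is at most $\pi(x_i=0)$, so~\eqref{eqn:height} gives $\trel\gtrsim(\sigma+h)(w/\sigma)^{s-1}$.

Next take $\phi(t)=\int_0^t(\sigma+h+z)^{2-s}\,dz$. By concavity, $\Var f\gtrsim\phi(w)^2$. A step changes $x_i$ by at most $h$, and so changes $\phi$ by $O(h(\sigma+h+x_i)^{2-s})$. By~\eqref{eqn:height},
\[
\langle f,(I-P)f\rangle_\pi\lesssim\frac{h^2}{w^{s-1}}\sum_{t=0}^w(\sigma+h+t)^{2-s}\lesssim\frac{h^2\phi(w)}{w^{s-1}}.
\]
Hence $\trel\gtrsim w^{s-1}\phi(w)/h^2$, which has the order of the second term of $T$.
\end{proof}

\section{The open yard}
\label{sec:open}

This section proves Lemma~\ref{lem:open}. We begin with an inequality for the symmetric group. For a family $\cF$ of disjoint sets, write $E_\cF=\prod_{B\in\cF}E_B$.

\begin{lemma}
\label{lem:pairs}
Let $|A|=n$. Let each of $\cF_1,\ldots,\cF_m$ be a family of disjoint subsets of $A$ of size at most $k$. Suppose that every two elements of $A$ lie together in some member of some family. Then every vector $f$ in an orthogonal representation of $\Sym(A)$ satisfies
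\[
\|f-E_Af\|^2\leq\frac{4k}{n}\sum_{c=1}^m\|f-E_{\cF_c}f\|^2.
\]
\end{lemma}

\begin{proof}
It is enough to treat the irreducible representation of a partition $\lambda$ with $r=n-\lambda_1\geq1$. The sum of all transpositions acts on it as the scalar $\sum_{(i,j)\in\lambda}(j-i)$; see~\cite{DS}. This scalar is at most $\sum_i\binom{\lambda_i}2\leq n(\lambda_1-1)/2$. So $\sum_\tau(I-\tau)\geq(nr/2)I$, where $\tau$ runs over all transpositions.

Let $\Lambda_c$ be the sum of $I-\tau$ over the transpositions inside members of $\cF_c$. By Young's rule, our representation occurs in the permutation representation on $r$-tuples of distinct elements of $A$. There $\Lambda_c$ is the Laplacian of a graph with maximum degree at most $rk$, so its norm is at most $2rk$. It also vanishes on the range of $E_{\cF_c}$. Each $I-\tau$ is positive semidefinite, and therefore
\[
\frac{nr}2I\leq\sum_c\Lambda_c\leq2rk\sum_c(I-E_{\cF_c}).
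\]
Dividing by $nr/2$ gives the lemma.
\end{proof}

Taking each family to be a single pair gives
\begin{equation}
\label{eqn:transp}
\|f-E_Af\|^2\leq\frac2{|A|}\sum_\tau\|f-\tau f\|^2.
\end{equation}

A \emph{carry} is a pair of moves that takes some wagons from the top of one siding and leaves them, in the same order, on another.

\begin{proof}[Proof of Lemma~\ref{lem:open}]
The graph is connected, so we may take $w$ large. Put $K=(w+w^2/h^2)e(X)$, $\ell=\lfloor w/(10s)\rfloor$ and $b=\lceil\min\{h,\ell\}/2\rceil$, so that $b\asymp h$. Let
\[
Y=\{x\in X:x_0<b,\text{ and }x_i\leq\ell\text{ for }2\leq i\leq s\}.
\]
Then $|Y|\asymp hw^{s-1}$, so by Lemma~\ref{lem:shapes} we need only prove that $\sum_{x\in Y}\Var_xf\lesssim K$. A shape in $Y$ has $x_1\geq0.9w$, and has room in the headshunt to carry $b$ wagons. Put $q=\lfloor0.9w/b\rfloor$ and let $A$ be the top $qb$ slots of Siding~1, so $|A|\geq0.8w$. Define $\psi(x)^2=\E_x(f-E_Af)^2$.

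\medskip\noindent\emph{Shuffling the top of Siding~1.}
We first show that
\begin{equation}
\label{eqn:window}
\sum_{x\in Y}\psi(x)^2\lesssim K.
\end{equation}
Divide $A$ into blocks $B_1,\ldots,B_q$ of $b$ consecutive slots, starting from the top. For $3\leq c\leq2q-1$, let $\cF_c=\{B_i\cup B_j:i<j,\ i+j=c\}$. Lemma~\ref{lem:pairs} gives $\psi(x)^2\leq\frac8q\sum_c\E_x(f-E_{\cF_c}f)^2$. So it suffices to show that $\sum_{x\in Y}\E_x(f-E_{\cF_c}f)^2\lesssim K$ for each $c$.

Consider the following plan from $x$. Carry the blocks $B_i$ with $i<c/2$ in turn to Siding~2. If $c$ is even, carry $B_{c/2}$ to Siding~3. The blocks on top of Sidings~1 and~2 now have indices summing to $c$. Carry both to Siding~3, and repeat until one of the two sidings has no blocks left. The plan has $L=O(q)$ moves, and its displacements $x^t-x$ do not depend on $x$. List the members of $\cF_c$ as $C_1,\ldots,C_m$, and let $t_j$ be a time when the two blocks of $C_j$ are on top of Sidings~1 and~2.

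The operators $D_j=E_{C_1}\cdots E_{C_{j-1}}(I-E_{C_j})$ are mutually orthogonal projections with sum $I-E_{\cF_c}$. By Cauchy--Schwarz,
\[
\|D_jf_0\|^2\leq2\|f_{t_j}-E_{C_j}f_{t_j}\|^2+2L\sum_{t<L}\|D_j(f_t-f_{t+1})\|^2.
\]
Summing over $j$ and using orthogonality, we obtain
\begin{equation}
\label{eqn:sweep}
\|f_0-E_{\cF_c}f_0\|^2\leq2\sum_j\|f_{t_j}-E_{C_j}f_{t_j}\|^2+2L\sum_{t<L}\|f_t-f_{t+1}\|^2.
\end{equation}
Now sum over $x\in Y$. By~\eqref{eqn:plan}, the last term contributes $O(L^2e(X))=O(K)$.

For the other term, let $\tau$ be a transposition in $\Sym(C_j)$. At time $t_j$, cut the two exposed blocks just above and below the two wagons concerned. This leaves at most six pieces, each short enough to carry. Treat the pieces as cards on three piles of unlimited height. These can be rearranged arbitrarily~\cite[Lemma~2]{Blackburn}, so the two wagons can be exchanged by $O(1)$ carries that do not depend on $x$. By~\eqref{eqn:plan}, the sum of $\|f_{t_j}-\tau f_{t_j}\|^2$ over $x\in Y$ is $O(e(X))$. There are $O(b^2)$ choices of $\tau$, so by~\eqref{eqn:transp} each $j$ contributes $O(b\,e(X))$ to the sum of~\eqref{eqn:sweep}. As $mb\leq w$, this proves~\eqref{eqn:window}.

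\medskip\noindent\emph{Bringing in the other wagons.}
A \emph{haul} transfers the top $d$ wagons of one track to another. It is a single move if either track is the headshunt. Otherwise it consists of carries of $b$ wagons, with at most one shorter carry that we may place first or last.

Suppose that for each $x\in Y$ we have a haul from one fixed track to another, where $d$ may depend on $x$. Suppose also that at one end of the haul the shape is $u(x)$, where $u$ is at most two-to-one on $Y$. Place the short carry at the other end. We claim that the squared weights of these hauls sum to $O(K)$. All but at most two shapes of the haul have the form $u(x)+v_t$, where $0\leq t\leq2w/b$ and $v_t$ does not depend on $x$. By Cauchy--Schwarz these contribute $O((w/b)^2e(X))$. Each remaining shape differs from $u(x)$ by a vector determined by $d$, and so arises from at most $2(w+1)$ values of $x$. These contribute $O(w\,e(X))$, and the claim follows.

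For each Track~$i$ we now give a plan $\gamma_i(x)$, from $x$ back to $x$, that brings into $A$ all the wagons of Track~$i$ that start outside $A$.

If $i\neq1$, choose a Siding~$l$ with $l\notin\{1,i\}$. Haul $x_i$ wagons from Siding~1 to Siding~$l$, then $x_i$ wagons from Track~$i$ to Siding~1, and then $x_i$ wagons from Siding~$l$ to Track~$i$. The shape after the first haul determines $x$, so the claim applies to all three hauls.

If $i=1$, haul the top $\lfloor x_1/2\rfloor$ wagons of Siding~1 to Siding~2, and the rest to Siding~3. Haul the first group back, and then the second. The shapes after the first and third hauls are at most two-to-one functions of $x$, so the claim applies to all four hauls.

Thus $\sum_{x\in Y}\wt(\gamma_i(x))^2\lesssim K$. Let $A_i$ be the set of slots whose wagons $\gamma_i(x)$ brings into $A$. The final function $f_L$ of this plan has $\|f_L-E_{A_i}f_L\|=\psi(x)$, so~\eqref{eqn:plan} gives
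\[
\|f_0-E_{A_i}f_0\|\leq\psi(x)+2\wt(\gamma_i(x)).
\]
The sets $A,A_0,\ldots,A_s$ cover the slots, and $|A\cap A_i|\geq0.6w$. Lemma~\ref{lem:glue} and~\eqref{eqn:window} now show that $\sum_{x\in Y}\Var_xf\lesssim K$, as required.
\end{proof}

\section{How long until the wagons are shuffled?}
\label{sec:mix}

We continue to assume~\eqref{eqn:assume}. Let $\tmix$ be the least $t$ such that, from every starting position $p$, the law $P^t(p,\cdot)$ is within total variation distance $\frac14$ of $\pi$. Define $\tent$ in the same way by asking for relative entropy at most $\frac18$, and $\tunif$ by asking that $|P^t(p,p')/\pi(p')-1|\leq\frac18$ for all $p'$. Since $\log|V|\lesssim w\log w$, standard spectral bounds~\cite[Chapter~12]{LevinPeres} and Pinsker's inequality give
\begin{equation}
\label{eqn:standard}
T\lesssim\tmix\leq\tent\leq\tunif\lesssim Tw\log w.
\end{equation}
To improve the upper bound on $\tent$, we find coin tosses hidden inside the walk.

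Let $a^*$ be the frame of size $N$ from Section~\ref{sec:statement}. In this section put $\ell=\lfloor N/(4s)\rfloor$ and $b=\lceil\min\{h,\ell\}/4\rceil\asymp h$, and let
\[
Y=\{a^*+y\in X(a^*):y_0<b,\text{ and }\ell\leq y_j\leq2\ell\text{ for }2\leq j\leq s\}.
\]
Then $|Y|\asymp|X|$. At a shape in $Y$, every siding has at least $\ell$ unfrozen wagons, and moving unfrozen wagons cannot overfill a siding. The headshunt has at least $b$ free spaces, and at least $2b$ if $h\geq2$.

For $0\leq d,d'\leq b$, let $C(d,d')$ exchange the top $d$ wagons of Siding~1 with the top $d'$ of Siding~2, preserving the order in each group. Suppose that $h\geq2$, and consider six steps from a shape in $Y$. With probability at least $s^{-6}(h+1)^{-3}$, the driver takes $d$ wagons from Siding~1, takes $d'$ from Siding~2, leaves $d'$ in Siding~1, and then chooses Siding~2 three times. The effect is $C(d,d')$ followed by $P_2$. These events are disjoint for different pairs $(d,d')$. When $h=1$ we need only $C(0,0)$ and $C(1,1)$. Each, followed by $P_2$, arises with probability bounded below: the first by idling, and the second by visiting Sidings $1,3,2,1,3,2$.

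For $d,d'\geq1$, the operation $C(d,d')$ is the same as swapping the wagons at depth $d$ in Siding~1 and depth $d'$ in Siding~2, and then applying $C(d-1,d'-1)$. A \emph{toss} at $(d,d')$ performs this swap if a fair coin shows heads. Each $C(d,d')$ occurs in at most two of these identities. So there is some $\theta\asymp h^{-3}$ for which six steps of the walk can be generated as follows.
\begin{quote}
Choose a random \emph{instruction}, with a law depending only on the current shape. It consists of at most one toss, followed by a plan. If the shape is in $Y$, each $(d,d')\in\{1,\ldots,b\}^2$ is the site of the toss with probability $\theta$. Otherwise there is no toss.
\end{quote}
A \emph{round} is one ordinary step followed by one instruction. The \emph{schedule} records all steps and instructions, but not the outcomes of the coins. It determines the shapes visited.

Fix a set of $k\geq w/4$ \emph{hidden} wagons, one of which is \emph{marked}. An observer sees the schedule, and the outcome of every toss that involves a wagon that is not hidden. The observer thus knows where all the visible wagons are. Given everything observed, the remaining coins are independent and fair.

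Run two copies of the walk that share the observed data and use independent coins otherwise. Record the state $(x,H,z_1,z_2)$, where $x$ is the shape, $H$ is the set of slots of the hidden wagons, and $z_1,z_2\in H$ are the slots of the marked wagon in the two copies. This is a Markov chain on the set $\Omega$ of all such states. At a toss between two slots of $H$, each marker in those slots independently moves to a random one of the two. At any other toss, with probability $\frac12$ the two slots exchange their membership of $H$ and their markers. So a toss at $(d,d')$ averages over the classes of a partition of the states with shape in $Y$. Let $S_{d,d'}$ be this orthogonal projection, extended by the identity on other states.

\begin{lemma}
\label{lem:markers}
One round preserves the uniform distribution on $\Omega$. It multiplies the $\ell^2$ distance of any distribution from uniform by at most $1-c/(T+wh)$, for some constant $c>0$.
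\end{lemma}

\begin{proof}
Norms in this proof use counting measure. Let $\rho_0$ be a signed measure on $\Omega$ of total mass $0$. Suppose it becomes $\rho$ after the ordinary step and $\rho'$ after the instruction. The ordinary step, which we again call $P$, is an average of projections $P_r$. Put
\[
\mathcal E=\langle\rho,(I-P)\rho\rangle,\qquad\mathcal S=\sum_{d,d'}\|\rho-S_{d,d'}\rho\|^2.
\]
As the eigenvalues of $P$ lie in $[0,1]$, we have $\|\rho\|^2\leq\|\rho_0\|^2-\mathcal E$. A plan maps the states of one shape bijectively to those of another. The probabilities of the instructions that end at a given shape sum to $1$, because the walk on shapes is symmetric. So the uniform distribution is preserved, and by convexity $\|\rho'\|^2\leq\|\rho\|^2-\theta\mathcal S$. Since $\theta\asymp h^{-3}$, it suffices to show that
\begin{equation}
\label{eqn:markers}
\|\rho\|^2\lesssim T\mathcal E+(w/h^2)\mathcal S.
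\end{equation}

Split $\Omega$ into the set $D$ where $z_1=z_2$ and its complement $D'$. Let $\beta$ and $\beta'$ be the means of $\rho$ on these two sets, and obtain $g$ from $\rho$ by subtracting the appropriate mean. On each set, $P$ is a quotient of the shunting walk, so $\|g\|^2\lesssim T\mathcal E$ by Theorem~\ref{thm:main}. As $\rho$ has total mass $0$, we have $\|\rho\|^2\leq\|g\|^2+|D|(\beta-\beta')^2$.

Let $Z$ be the set of states with $x\in Y$ and with $z_1$ among the top $b$ slots of Siding~1. From $v\in Z$, carry $b$ wagons from Siding~2 to Siding~1 a total of $q=\lfloor\ell/b\rfloor\asymp w/h$ times. This gives a path $v=v^0,\ldots,v^{2q}$. These paths are disjoint, since the depth of $z_1$ and the number of wagons in the headshunt determine $t$ from $v^t$, and hence determine $v$. We have
\[
g(v)^2\lesssim\frac1q\sum_tg(v^t)^2+q\sum_t\bigl(g(v^t)-g(v^{t+1})\bigr)^2.
\]
Bounding the differences as in~\eqref{eqn:plan}, and using $q^2\lesssim T$, gives
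\[
\sum_{v\in Z}g(v)^2\lesssim\|g\|^2/q+q\mathcal E\lesssim T\mathcal E/q.
\]

Now consider the pairs $v=(x,H,z_1,z_1)$ and $v'=(x,H,z_1,z_2)$ in $Z$, where $z_2$ is among the top $b$ slots of Siding~2. There are $M=|Y|b^2\binom{w-2}{k-2}$ of them. Since $|D|=|X|k\binom wk$, we have $M\asymp|D|b^2/w$. Each pair lies in one class of the toss between $z_1$ and $z_2$, and for a given toss different pairs lie in different classes. So $\sum(\rho(v)-\rho(v'))^2\leq2\mathcal S$. Each state is in at most $b$ pairs, and $\beta-\beta'=\rho(v)-\rho(v')-g(v)+g(v')$. Hence
\[
M(\beta-\beta')^2\lesssim\mathcal S+bT\mathcal E/q.
\]
Multiplying by $w/b^2$ and using $bq\asymp w$ proves~\eqref{eqn:markers}.
\end{proof}

For an irreducible representation $\lambda$ of the symmetric group $S_w$, of dimension $d_\lambda$, write $\hat\nu(\lambda)=\sum_\tau\nu(\tau)\lambda(\tau)$. We use the Hilbert--Schmidt norm, and a theorem of Liebeck and Shalev~\cite{LiebeckShalev}: for fixed $z>0$,
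\begin{equation}
\label{eqn:zeta}
\sum_{\lambda}d_\lambda^{-z}=2+O(w^{-z}).
\end{equation}

\begin{lemma}
\label{lem:lift}
Let $K_1,\ldots,K_4\leq S_w$ be the symmetric groups of four disjoint sets. Let $\nu$ be a non-negative measure on $S_w$ with $\nu(\tau K_i)\leq|K_i|/w!$ for every $\tau$ and $i$. Then $\|\hat\nu(\lambda)\|_{\mathrm{HS}}^2\lesssim d_\lambda^{-1/4}$ for every $\lambda$.
\end{lemma}

\begin{proof}
For an irreducible representation $\kappa$ of $K_i$, let $\Pi_\kappa$ be its central idempotent in the group algebra of $K_i$, so $\|\Pi_\kappa\|_2^2=d_\kappa^2/|K_i|$. The triangle inequality on each coset gives
\[
\|\nu*\Pi_\kappa\|_2^2\leq\sum_{\tau K_i}\nu(\tau K_i)^2\frac{d_\kappa^2}{|K_i|}\leq\frac{d_\kappa^2}{w!}.
\]
By Plancherel's formula, $\|\hat\nu(\lambda)\lambda(\Pi_\kappa)\|_{\mathrm{HS}}^2\leq d_\kappa^2/d_\lambda$.

Restrict $\lambda$ to $K_1\times\cdots\times K_4$. Each constituent $\kappa_1\otimes\cdots\otimes\kappa_4$ has a factor of dimension at most $d_\lambda^{1/4}$. So the projections $\lambda(\Pi_\kappa)$ with $d_\kappa\leq d_\lambda^{1/4}$, taken over all four groups, sum to at least the identity. Therefore
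\[
\|\hat\nu(\lambda)\|_{\mathrm{HS}}^2\leq\sum_i\sum_{d_\kappa\leq d_\lambda^{1/4}}\frac{d_\kappa^2}{d_\lambda}\leq d_\lambda^{-1/4}\sum_i\sum_\kappa d_\kappa^{-1},
\]
and the last sum is bounded by~\eqref{eqn:zeta}.
\end{proof}

\begin{theorem}
\label{thm:mix}
For fixed $s\geq3$ and $\alpha$, every layout satisfying~\eqref{eqn:assume} has
\[
T\lesssim\tmix\leq\tent\lesssim(T+wh)\log w.
\]
The upper bound is $O(T\log w)$ when $h\leq w^{1/3}$ or $\sigma\leq w^{1/2}$.
\end{theorem}

\begin{proof}
The final sentence holds because $wh\lesssim T$ in those cases. By~\eqref{eqn:standard}, it remains to bound $\tent$.

Fix a starting position, and number the wagons in a uniformly random order. For $j\leq w-\lfloor w/4\rfloor$, hide the $k=w-j+1$ wagons numbered $j,\ldots,w$, and mark wagon $j$. The chain on $\Omega$ starts uniformly on a set of $|D|/|X|$ states, and $|D|/|\Omega|=1/k$. By Lemma~\ref{lem:markers} and Cauchy--Schwarz, after $t$ rounds
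\[
|\Pr(z_1=z_2)-1/k|\leq\sqrt{|X|}\,\exp\bigl(-ct/(T+wh)\bigr).
\]
This is at most $w^{-7}$ after $O((T+wh)\log w)$ rounds, which we call a \emph{phase}.

Let $\mu^{(j)}$ be the observer's conditional law for the final slot of wagon $j$. Then $\E\sum_{z\in H}(\mu^{(j)}(z)-1/k)^2=\Pr(z_1=z_2)-1/k$. So the expected total variation distance of $\mu^{(j)}$ from uniform on $H$ is at most $w^{-3}$. By convexity, the same holds if we condition only on the numbering, the schedule and the final slots of wagons $1,\ldots,j-1$. Now couple the final slots with uniform ones, one wagon at a time. Given the numbering and the schedule, the joint law of the final slots of all but the last $\lfloor w/4\rfloor$ wagons is within expected distance $w^{-2}$ of uniform.

Number the slots of every shape from $1$ to $w$. Given the schedule, a phase applies a random permutation to the slots, with law $\mu$, say. The destinations of the slots outside a set $B$ specify a left coset of $\Sym(B)$. By averaging, there are four disjoint sets of $\lfloor w/4\rfloor$ slots, depending only on the starting shape, for which the four induced laws on cosets have total expected distance at most $4w^{-2}$ from uniform.

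Scale $\mu$ down on overweight cosets, for each of the four subgroups in turn. This gives a measure $\nu\leq\mu$ as in Lemma~\ref{lem:lift}, of mass $1-\delta$, where $\E\delta\leq4w^{-2}$. We also have $|\hat\nu(\mathrm{sgn})|\leq\delta$. Indeed, $\hat\mu(\mathrm{sgn})=0$ if the schedule contains a toss, and otherwise $\mu$ is a point mass and $\delta\geq\frac12$.

Run $20$ phases. Given the whole schedule their permutations are independent, with laws $\mu_1,\ldots,\mu_{20}$. Define $\nu_i$ and $\delta_i$ as above. The convolution $\bar\nu=\nu_{20}*\cdots*\nu_1$ lies below $\mu_{20}*\cdots*\mu_1$ and has mass at least $1-\sum_i\delta_i$. By Cauchy--Schwarz and Plancherel's formula, its squared $\ell^1$ distance from the uniform measure of the same mass is at most
\[
\sum_{\lambda\text{ non-trivial}}d_\lambda\prod_{i=1}^{20}\|\hat\nu_i(\lambda)\|_{\mathrm{HS}}^2\lesssim\delta_1^2+\sum_{d_\lambda>1}d_\lambda^{-4}\lesssim\delta_1^2+w^{-4}.
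\]
So, given the schedule, the final position is within expected distance $O(w^{-2})$ of uniform on its shape. If the constant in the length of a phase is large enough, the final shape is also within $w^{-2}$ of uniform, by Theorem~\ref{thm:main} and the bound $|X|\lesssim w^s$.

The law of the final position is thus within total variation distance $O(w^{-2})$ of $\pi$. Relative entropy with respect to $\pi$ is at most $1+\log|V|$ times this distance, and so is $O(w^{-1}\log w)$. The theorem follows.
\end{proof}

For relative entropy, the logarithm in Theorem~\ref{thm:mix} cannot be removed.

\begin{corollary}
\label{cor:three}
If~\eqref{eqn:assume} holds with $\sigma\geq\alpha w$ and $h\leq w^{1/3}$, then
\[
\trel\asymp\frac{w^2}{h^2},\qquad\tent\asymp\frac{w^2\log w}{h^2},\qquad\tunif\asymp\frac{w^3\log w}{h^2}.
\]
\end{corollary}

\begin{proof}
Here $T\asymp w^2/h^2$, so only the last two lower bounds need proof. Take $i$ and $c_0$ as in the discussion of~\eqref{eqn:height}. Put $n=\lfloor c_0w/2\rfloor$, and let $U$ be the set of positions with $x_i\geq n$. The function $(x_i-n)^+$ vanishes outside $U$, has mean square of order $w^2$, and changes by at most $h$ in a step. So the restriction of $P$ to $U$ has an eigenvalue at least $1-O(h^2/w^2)$. Hence, from some starting position, the walk stays in $U$ for $t$ steps with probability $\beta\geq\exp(-O(th^2/w^2))$.

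In that event the bottom $n$ wagons of Track~$i$ are still in their starting slots, which has probability at most $1/n!$ under $\pi$. So the relative entropy is at least $\beta\log n!-\log2$, and some ratio $P^t(p,p')/\pi(p')$ is at least $\beta\,n!$. Both lower bounds follow.
\end{proof}

We have not found the exact order of $\tmix$. For the three-pile shuffle (the open yard with $s=3$ and $h=1$) it lies between $w^2$ and $w^2\log w$. Is the upper bound correct, and is there a cutoff? We also do not know whether the term $wh$ can always be dropped from Theorem~\ref{thm:mix}. Finally, our proof needs three long sidings: two to bring blocks together and a third to clear them away. What replaces Theorem~\ref{thm:main} when there are only two sidings, or when their lengths have different orders of magnitude?

\end{document}
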